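# Safe Online Convex Optimization with Minimal First-order Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— An online player must keep every action inside an unknown smooth and strongly convex constraint. She learns about it only by measuring its value and gradient at actions that she plays. Known algorithms for this problem measure in all $T$ rounds. We determine how many measurements are needed. For optimal $\mathcal O(\sqrt T)$ static regret the answer is $\Theta(\kappa\log T)$, where $\kappa$ is the condition number of the constraint. For optimal dynamic regret against comparators of path length $P\ge1$ it is $\Theta(\kappa\log T+\sqrt\kappa\,T^{1/4}P^{3/4})$. The upper bounds are dimension-free and are attained by a deterministic algorithm that uses Lagrange multipliers to decide when and where to measure. The lower bounds hold in high dimension, even for randomized players. The same approach gives safety and dimension-free $\tilde{\mathcal O}(\sqrt T)$ regret, with high probability, when the feedback is noisy.**

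## I. Introduction

In online convex optimization (OCO) [1], a player repeatedly commits to an action and then pays a convex cost chosen by an adversary. Safe OCO adds a constraint that she does not know and must never violate. Hutchinson and Alizadeh [2] showed that if the constraint is smooth and strongly convex, its value and gradient at each played action suffice for $\mathcal O(\kappa\sqrt T)$ static regret. They also bounded the dynamic regret.

Their algorithm reads the constraint in every round. A reading may require a power-flow computation, a physical test or a pass over a data set, so it matters how many readings safety requires. One might expect the number to grow with the distance that the adversary can make the player travel, which is polynomial in $T$.

We show that, under the assumptions of [2], $\mathcal O(\kappa\log T)$ measurements *in total* suffice in any dimension. The leading term of the regret is then the same as for gradient descent with a known constraint. More generally, with $N$ measurements and comparators of path length $P$, not knowing the constraint adds
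$$\frac T\kappa\,e^{-\Theta(N/\kappa)}+\frac{\kappa TP^2}{N^2}$$
to the regret, up to scale factors and the cost of the $N$ measurement rounds. We prove lower bounds of the same form. Together these give the two measurement counts in the abstract, which are tight in $T$, $P$ and $\kappa$. In particular, allowing the comparator a path of constant length raises the requirement from $\log T$ to $T^{1/4}$.

### A. Related work

The closest work is [2], from which we take the setting and the pessimistic sets. Its authors later treated multi-point zero-order feedback [3] and nonsmooth constraints with a known strictly feasible point [4]. All three algorithms make at least $T$ constraint queries. For *linear* constraints with noisy feedback, [5] obtained $\tilde{\mathcal O}(T^{2/3})$ regret and [6] obtained $\tilde{\mathcal O}(d\sqrt T)$. For a fixed convex cost and a smooth convex constraint, [7] needs $\tilde{\mathcal O}(\epsilon^{-4})$ safe noisy first-order queries to reach accuracy $\epsilon$.

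Projection-free OCO also counts accesses to the feasible set. The methods of [8], [9] reach $\sqrt T$-type regret but call an oracle in every round. Trade-offs between regret and the total number of calls are studied in [10] for separation oracles and in [11] for linear optimization oracles. Lazy algorithms [12] rarely change their action, but they optimize over a known set. Logarithmically many projections suffice for smooth, strongly convex *stochastic* costs [13]. Offline, smooth constraints admit accelerated methods [14], [15]. Our lower bound shows that the factor $\kappa$ cannot be accelerated to $\sqrt\kappa$ online.

Several of our tools have precedents. Inner approximation by balls goes back to [16], and reusing one gradient over many cheap steps is the idea of gradient sliding [17]. Our surrogate gradient is from [18], [19]. Paying for restarts with negative regret appears in bandit convex optimization [20], and hiding directions in high dimension is classical [21].

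### B. Paper organization

Section II states the problem and Section III gives the algorithm. Sections IV and V prove the upper and lower bounds. Section VI treats noisy feedback and Section VII concludes.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal S}$ for projection onto $\mathcal S$, $[n]=\{1,\dots,n\}$ and $[s]_+=\max(s,0)$. The path length of a sequence $u=(u_t)$ is $P(u)=\sum_t\|u_{t+1}-u_t\|$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

## II. Problem setup

The player knows a closed convex action set $\mathcal X\subseteq\mathbb R^d$. She does not know the differentiable constraint function $g$, which defines the feasible set $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. In each round $t\in[T]$:

1. the player plays $x_t\in\mathcal X$;
2. the adversary picks a differentiable convex cost $f_t$;
3. the player observes $\nabla_t:=\nabla f_t(x_t)$ and may take a *measurement*, which reveals $g(x_t)$ and $\nabla g(x_t)$.

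She is *safe* if $x_t\in\mathcal Y$ for all $t$. Her regret against path length $P$ is
$$R_T(P):=\max_{u_1,\dots,u_T\in\mathcal Y,\ P(u)\le P}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$
Thus $R_T(0)$ is the static regret. The first four assumptions are those of [2], with known constants.

*Assumption 1:* $\|\nabla f_t(x)\|\le G$ for all $x\in\mathcal X$ and $t\in[T]$.

*Assumption 2:* $\mathcal X$ has diameter at most $D$.

*Assumption 3:* $\mathbf 0\in\mathcal Y$.

*Assumption 4:* For some $L>M>0$ and all $x,y\in\mathcal X$,
$$\tfrac M2\|y-x\|^2\le g(y)-g(x)-\nabla g(x)^\top(y-x)\le\tfrac L2\|y-x\|^2 .$$

For dynamic regret and for noisy feedback we use one more assumption.

*Assumption 5:* The player knows $\sigma>0$ such that $g(x^\circ)\le-\sigma$ for some $x^\circ\in\mathcal X$. She need not know $x^\circ$.

We set $\kappa=L/M$, $q=1-1/\kappa$, $\beta=LD^2/\sigma$ and $p=P/D$.

## III. Algorithm

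A *model* is a quadratic function with Hessian $LI$ that is negative somewhere on $\mathcal X$. A measurement at a point $a\in\mathcal Y$, called an *anchor*, gives
$$m_a(x):=g(a)+\nabla g(a)^\top(x-a)+\tfrac L2\|x-a\|^2 .$$
By Assumption 4, for all $x\in\mathcal X$,
$$g(x)\le m_a(x)\le g(x)+\tfrac{qL}2\|x-a\|^2. \tag{1}$$
Hence the *pessimistic set* $\{x\in\mathcal X:m_a(x)\le0\}$ lies in $\mathcal Y$.

We assume $\mathcal Y\ne\{\mathbf 0\}$. (Otherwise, setting every multiplier below to zero gives zero regret with one measurement.) The midpoint $x'$ of two distinct feasible points has $g(x')<0$. By (1), $m_a(a+\alpha(x'-a))\le\alpha g(x')+L\alpha^2D^2/2<0$ for small $\alpha>0$, so $m_a$ is a model.

The algorithm keeps an auxiliary point $\tilde x_t\in\mathcal X$, starting at $\mathbf 0$, and uses the step size $\eta=D\sqrt{1+2p}/(G\sqrt T)$. A *learning round* with model $m$ proceeds as follows.

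- Play the projection $x_t$ of $\tilde x_t$ onto $\{x\in\mathcal X:m(x)\le0\}$.
- Let $\hat n_t$ be the unit vector along $\tilde x_t-x_t$, or zero if the two points agree. Set $n_t=[-\nabla_t^\top\hat n_t]_+\hat n_t$.
- Update $\tilde x_{t+1}=\Pi_{\mathcal X}\big(\tilde x_t-\eta(\nabla_t+n_t)\big)$.

In all other rounds $\tilde x_t$ is left unchanged.

The point $x_t$ maximizes $n_t^\top x$ over $\{x\in\mathcal X:m(x)\le0\}$. By Slater's condition there is a *multiplier* $\lambda_t\ge0$ such that $\lambda_tm(x_t)=0$ and $x_t$ minimizes $\lambda_tm(x)-n_t^\top x$ over $\mathcal X$. This function is $\lambda_tL$-strongly convex, so
$$n_t^\top(u-x_t)\le\lambda_t\Big(m(u)-\tfrac L2\|u-x_t\|^2\Big)\qquad\text{for all }u\in\mathcal X. \tag{2}$$

**Algorithm 1: Multiplier-Triggered Online Gradient Descent (MOGD)**

*Input:* initial quota $w_0$, cap $\bar w\ge w_0$, and positive radii with $r_e\le r_{e+1}\le2r_e$ for $e\ge0$. The algorithm stops after round $T$.

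1. Set $K=\lceil32\kappa\rceil$, $z=\mathbf 0$, $w=w_0$ and $e=0$.
2. *Start a block.* Set $\rho=r_e\sqrt{\bar w/w}$ and $y=z$.
3. For each *epoch* $k=1,\dots,K$:
   - Set $a_k=y$ and $W=0$. Play $a_k$ for one round and measure.
   - While $W<w$ and $\|y-z\|<\rho$:
     - Run a learning round $t$ with model $m_{a_k}$.
     - Let $\omega_t$ be the largest $\omega\in[0,\min(\lambda_t,w-W)]$ with $\|y+\frac\omega w(x_t-a_k)-z\|\le\rho$.
     - Set $y\leftarrow y+\frac{\omega_t}w(x_t-a_k)$ and $W\leftarrow W+\omega_t$.
   - If $\|y-z\|=\rho$, the block *exits*: set $w\leftarrow w/16$ and $e\leftarrow e+1$, and go to line 2.
4. The block is *complete*: set $z\leftarrow\frac1K\sum_ka_k$ and $w\leftarrow\min(16w,\bar w)$, and go to line 2.

To see the idea, combine (1) and (2). Against a feasible $u$, the incomplete knowledge of the constraint costs at most $\lambda_t\frac L2(q\|u-a_k\|^2-\|u-x_t\|^2)$ in round $t$. A measurement therefore goes stale with the accumulated multipliers, however many rounds have passed. The next anchor is the weighted average of the epoch's actions, so the negative terms of one epoch pay for the positive terms of the next, with a fraction $1/\kappa$ to spare. After $K$ epochs these savings pay for a quota sixteen times larger.

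A moving comparator can exploit a large quota when $y$ drifts. The radius $\rho$ limits this drift, and we will show that each exit earns negative regret.

MOGD is always safe. Within an epoch,
$$y=\Big(1-\frac Ww\Big)a_k+\sum_{t\text{ so far in the epoch}}\frac{\omega_t}w\,x_t \tag{3}$$
is a convex combination. By induction, $y$, $z$ and all anchors lie in $\mathcal Y$, and every other action lies in a pessimistic set.

## IV. Regret analysis

Our first result needs only the assumptions of [2].

**Theorem 1:** Let Assumptions 1–4 hold and set $J=1+\lceil\log_4T\rceil$. Run MOGD with $P=0$, $w_0=G/(LD)$, $\bar w=16^Jw_0$ and $r_e\equiv2D$. If $J$ blocks are completed, play $\mathbf 0$ thereafter. Then the player is safe, takes at most $KJ=\mathcal O(\kappa\log T)$ measurements, and
$$R_T(0)\le DG\big(\sqrt T+2KJ+1\big).$$

The second result covers general budgets and moving comparators.

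**Theorem 2:** Let Assumptions 1–5 hold. Fix $P\ge0$ and an integer $B\ge1$ with $16^B\ge\beta$. Set $P'=\max(P,2^{-B}D)$ and
$$\bar w=\frac{2DGT}{\sigma KB},\qquad w_0=16^{-B}\bar w,\qquad r_e=\begin{cases}72P'/(B-e),&e<B,\\ 72P'\,2^{e-B+1},&e\ge B.\end{cases}$$
Then MOGD is safe, takes at most $231\kappa B$ measurements, and
$$R_T(P)\le DG\left[\sqrt{T(1+2p)}+462\kappa B+\frac{28\beta T}\kappa\Big(4^{-B}+\frac{p^2}{B^2}\Big)\right].$$

### A. Supporting lemmas

The first lemma applies to any run in which each learning round has a model $m_t$ and a weight $\omega_t\in[0,\lambda_t]$. Other rounds have weight zero. Let $F$ count the rounds that are not learning rounds or that have $\omega_t<\lambda_t$. For a sequence $u$ in $\mathcal X$, define
$$A(u):=\sum_t\omega_t\Big(m_t(u_t)-\tfrac L2\|u_t-x_t\|^2\Big).$$

**Lemma 1:** We have $A(u)\ge-DGT$. If $P(u)\le P$, then
$$\sum_t\big(f_t(x_t)-f_t(u_t)\big)\le DG\big(\sqrt{T(1+2p)}+F\big)+A(u).$$

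*Proof:* Consider a learning round. By construction $\|n_t\|\le G$, $\|\nabla_t+n_t\|\le G$ and $(\nabla_t+n_t)^\top(\tilde x_t-x_t)\ge0$. Hence
$$f_t(x_t)-f_t(u_t)\le\nabla_t^\top(x_t-u_t)\le(\nabla_t+n_t)^\top(\tilde x_t-u_t)+n_t^\top(u_t-x_t).$$
Since projection is nonexpansive, the first term on the right is at most
$$\tfrac1{2\eta}\big(\|\tilde x_t-u_t\|^2-\|\tilde x_{t+1}-u_t\|^2\big)+\tfrac\eta2G^2.$$
Replacing $u_t$ by $u_{t+1}$ changes a squared distance by at most $2D\|u_{t+1}-u_t\|$. These terms therefore sum to at most $\frac{D^2+2DP}{2\eta}+\frac\eta2G^2T=DG\sqrt{T(1+2p)}$.

Let $\alpha_t=\omega_t/\lambda_t$, with $\alpha_t=1$ if $\lambda_t=0$. By (2), the $t$-th term of $A(u)$ is at least $\alpha_tn_t^\top(u_t-x_t)\ge-DG$. This proves the first claim. The remainder $(1-\alpha_t)n_t^\top(u_t-x_t)$ is at most $DG$ and vanishes if $\omega_t=\lambda_t$. Each non-learning round also costs at most $DG$. ∎

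For MOGD, write $a(t)$ for the anchor in round $t$. By (1),
$$A(u)\le\sum_t\omega_tg(u_t)+\tfrac L2E(u),\qquad E(u):=\sum_t\omega_t\big(q\|u_t-a(t)\|^2-\|u_t-x_t\|^2\big). \tag{4}$$
The next lemma replaces the comparator by a single point within each block.

**Lemma 2:** Consider a block with parameters $(z,w,\rho)$, final point $y$ and total weight $\Omega>0$. Let $\bar u$ and $\bar a$ be the $\omega$-weighted averages of $u_t$ and $a(t)$ over the block, and let $P_{\rm b}$ be the path length of $u$ within it. The block contributes at most $Q+4w\rho P_{\rm b}$ to $E(u)$, where
$$Q:=w\big(\|\bar u-z\|^2-\|\bar u-y\|^2\big)-\tfrac\Omega\kappa\|\bar u-\bar a\|^2 .$$

*Proof:* Let $\phi_t(v)=\|v-a(t)\|^2-\|v-x_t\|^2$, which is affine in $v$. The contribution of the block is
$$\sum_t\omega_t\phi_t(u_t)-\tfrac1\kappa\sum_t\omega_t\|u_t-a(t)\|^2 .$$
By Jensen's inequality the second sum is at least $\Omega\|\bar u-\bar a\|^2$.

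Suppose epoch $k$ ends at the point $y'$. Applying Jensen's inequality to (3) gives
$$\sum_{t\text{ in epoch }k}\omega_t\phi_t(\bar u)\le w\big(\|\bar u-a_k\|^2-\|\bar u-y'\|^2\big).$$
Each epoch starts where the previous one ended, so these bounds telescope to $w(\|\bar u-z\|^2-\|\bar u-y\|^2)$.

It remains to compare $u_t$ with $\bar u$. For any round $s$ of the block,
$$\sum_t\omega_t\big(\phi_t(u_t)-\phi_t(u_s)\big)=2\sum_t\omega_t(x_t-a(t))^\top(u_t-u_s).$$
The vector $\omega_t(x_t-a(t))$ is $w$ times the increment of $y$, and $y$ stays within $\rho$ of $z$. The sum of these vectors over any interval thus has norm at most $2w\rho$. Writing $u_t-u_s$ as a sum of increments and exchanging sums bounds the display by $4w\rho P_{\rm b}$. Since $\phi_t$ is affine, averaging over $s$ with weights $\omega_s/\Omega$ gives the same bound with $\bar u$ in place of $u_s$. ∎

The last lemma joins the blocks. Its potential is quadratic near $z$, which lets the quota grow. It is linear far from $z$, which limits what the comparator gains by jumping.

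**Lemma 3:** If $e$ blocks exit, then for every sequence $u$ in $\mathcal X$,
$$E(u)\le2w_0D^2+12\bar w\,r_eP(u)-\frac{\bar w}3\sum_{i<e}r_i^2 .$$

*Proof:* Let $\Psi_\rho(v)=\max_{\|\Delta\|\le\rho}(2v^\top\Delta-\|\Delta\|^2)$. It equals $\|v\|^2$ for $\|v\|\le\rho$ and $2\rho\|v\|-\rho^2$ otherwise. It is nonnegative, at most $\|v\|^2$, $2\rho$-Lipschitz, and nondecreasing in $\rho$.

Give block $j$, with parameters $(z,w,\rho)$, the potential $\Phi_j(x)=2w\Psi_\rho(x-z)$. Let $Q_j$ and $\bar u_j$ be as in Lemma 2, and let $v=\bar u_j-z$. Only an unfinished last block can have weight zero, and in that case we discard it. Taking $\Delta=y-z$ shows that the first term of $Q_j$ is at most $w\Psi_\rho(v)\le\Phi_j(\bar u_j)$. In particular $Q_j\le\Phi_j(\bar u_j)$ for an unfinished block.

If the block is complete, then $\Omega/\kappa=Kw/\kappa\ge32w$. The next center is $\bar a$ and the next quota is at most $16w$. Hence $\Phi_{j+1}(\bar u_j)\le\frac\Omega\kappa\|\bar u_j-\bar a\|^2$, and
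$$Q_j\le\Phi_j(\bar u_j)-\Phi_{j+1}(\bar u_j).$$

If the block exits, then $\|y-z\|=\rho$. The next block has the same center, quota $w/16$ and radius at most $8\rho$. Therefore
$$Q_j+\Phi_{j+1}(\bar u_j)-\Phi_j(\bar u_j)\le w\Big[\big(2\rho\|v\|-\rho^2\big)+\tfrac18\Psi_{8\rho}(v)-2\Psi_\rho(v)\Big].$$
For $s=\|v\|/\rho\le1$, the bracket equals $\rho^2(2s-1-\frac{15}8s^2)\le-\frac7{15}\rho^2$. For $s\ge1$ it is nonincreasing in $\|v\|$, because its three terms have slopes $2\rho$, at most $2\rho$, and $-4\rho$. If $i$ blocks exited earlier, then $w\rho^2=\bar wr_i^2$, so
$$Q_j\le\Phi_j(\bar u_j)-\Phi_{j+1}(\bar u_j)-\bar wr_i^2/3 .$$

Summing over blocks gives
$$\sum_jQ_j\le\Phi_1(\bar u_1)+\sum_{j\ge2}\big(\Phi_j(\bar u_j)-\Phi_j(\bar u_{j-1})\big)-\frac{\bar w}3\sum_{i<e}r_i^2 .$$
The first term is at most $2w_0D^2$. Every block has $w\rho\le\bar wr_e$, so each $\Phi_j$ is $4\bar wr_e$-Lipschitz. Also, $\|\bar u_j-\bar u_{j-1}\|$ is at most the path length of $u$ over the union of the two blocks. The middle sum is thus at most $8\bar wr_eP(u)$. The error terms from Lemma 2 add at most $4\bar wr_eP(u)$. ∎

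Apply Lemmas 1 and 3 and inequality (4) to a constant sequence. For every $x\in\mathcal X$ we obtain
$$-g(x)\sum_t\omega_t\le DGT+Lw_0D^2. \tag{5}$$
Note also that a round with $\omega_t<\lambda_t$ ends its epoch. Hence $F$ is at most twice the number of measurements while MOGD is running.

### B. Proof of Theorem 1

*Proof:* Since $\rho>D$, no block exits, and there are at most $KJ$ measurements. If fewer than $J$ blocks are completed, then (4) and Lemma 3 give $A(u)\le Lw_0D^2=DG$ for every constant feasible $u$. Lemma 1 then gives the claim.

Otherwise $\sum_t\omega_t\ge K16^{J-1}w_0\ge32T^2G/(MD)$. Let $D_{\mathcal Y}$ be the diameter of $\mathcal Y$. By strong convexity, the midpoint $x$ of a diameter has $g(x)\le-MD_{\mathcal Y}^2/8$. Then (5) gives $4T^2GD_{\mathcal Y}^2/D\le2DGT$, so $D_{\mathcal Y}\le D/\sqrt T$. All actions are feasible, so the regret is at most $GD_{\mathcal Y}T\le DG\sqrt T$. ∎

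### C. Proof of Theorem 2

*Proof:* We first count blocks.

- Since $\rho\ge r_e$ and $r_{2B}>D$, at most $2B$ blocks exit.
- The nonnegative integer $\log_{16}(\bar w/w)$ starts at $B$. It rises by one at each exit and falls by one at each completion with $w<\bar w$. So there are at most $3B$ such completions.
- Since $16^B\ge\beta$, we have $Lw_0D^2\le DGT$. Applying (5) at $x^\circ$ gives $\sum_t\omega_t\le KB\bar w$. So at most $B$ blocks are completed with $w=\bar w$.

With one unfinished block, there are at most $7B$ blocks and $7KB\le231\kappa B$ measurements. Hence $F\le462\kappa B$.

The radii satisfy $r_i\le r_{i+1}\le2r_i$ and $r_{i+1}-r_i\le r_i^2/(36P')$. Summing the last inequality gives $12P'r_e-\frac13\sum_{i<e}r_i^2\le12P'r_0$. For a feasible sequence with $P(u)\le P$, (4) and Lemma 3 now yield
$$A(u)\le L\bar w\Big(16^{-B}D^2+\frac{432P'^2}B\Big).$$
We have $L\bar wD^2\le\beta DGT/(16\kappa B)$ and $P'^2\le D^2(p^2+4^{-B})$. The right side is therefore at most $28\beta DGT(4^{-B}+p^2/B^2)/\kappa$. Lemma 1 completes the proof. ∎

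## V. Lower bounds

Even with a known constraint, the minimax regret is of order $DG\sqrt{T(1+p)}$ for $p\le T$ [22]. We now show that the two terms in Theorem 2 that decay with $B$ are also necessary. For $R\ge0$, say that a player *succeeds* if she is safe, takes at most $N$ measurements, and has $R_T(P)\le R$.

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge136$ and $N\ge1$, and let the dimension be sufficiently large. Suppose a randomized player succeeds with probability at least $9/10$ on every instance with $D=3$, $G=2$, $L=1$, $M=1/\kappa$, $\sigma=1/2$ and linear costs fixed in advance. Then:

(a) $R\ge c\,(T/\kappa)\,e^{-CN/\kappa}-1$.

(b) If $\kappa\le N\le T/1278$, then $R\ge c\min\{T/\kappa,\ \kappa TP^2/N^2\}$.

This holds even if she may measure anywhere in $\mathcal X$ and sees $f_t$ at the start of round $t$.

**Corollary 1:** Fix $\beta\ge18$ and a sufficiently large constant $C_1$. There is a constant $C_2$ such that the following holds for $\kappa\ge136$ and $T\ge C_2\kappa^3(1+p)$. The least number of measurements that guarantees safety and $R_T(P)\le C_1DG\sqrt{T(1+p)}$ in every dimension is $\Theta(N_*)$, where
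$$N_*=\kappa\log T+\sqrt\kappa\;T^{1/4}\frac p{(1+p)^{1/4}} .$$
The implied constants depend only on $\beta$ and $C_1$.

### A. The hard instances

The costs will repeatedly push the player in a fresh direction. The boundary stays nearly flat in that direction for either a short or a long distance, and she must measure to learn which.

**Lemma 4:** In the setting of Theorem 3, let $b=\lfloor\kappa/136\rfloor$. Let $S,H\ge1$ be integers and $s\in(0,1]$, with
$$SHb\ge70N,\qquad T\ge18^SHb,\qquad P\ge2s(H-1).$$
Then $R\ge s^2T/(256\cdot18^Sb)$.

*Proof:* Set $\mu=s/(8\sqrt b)$ and take $d'\ge20HbN/\mu^2$. Let $\mathcal X$ consist of the pairs $(h,v)\in[-1,1]\times\mathbb R^{d'}$ with $\|v\|\le1$. Draw $\theta_1,\dots,\theta_{d'}$ independently and uniformly from $\{\mu,8\mu\}$. Call $j$ *short* if $\theta_j=\mu$ and *long* otherwise. Define
$$g(h,v)=h+\frac M2\big(h^2+\|v\|^2\big)+\frac{1-M}2\sum_j[v_j-\theta_j]_+^2 .$$
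Assumptions 2–5 hold, with $x^\circ=(-1,\mathbf 0)$. For every feasible point and every $j$,
$$h+\mu v_j\le\mu v_j-\tfrac12[v_j-\theta_j]_+^2\le\mu\theta_j+\tfrac12\mu^2. \tag{6}$$
This bound is $1.5\mu^2$ if $j$ is short and $8.5\mu^2$ if $j$ is long.

Time is divided into $S$ stages, each consisting of $H$ groups of $b$ phases. A phase of stage $\ell$ lasts $18^{\ell-1}\tau$ rounds, where $\tau=\lfloor T/(18^SHb)\rfloor$. Each phase has an independent uniform index $j\in[d']$. Its cost is the negative of the *reward* $h+\mu v_j$. Finally, draw $\ell^*$ uniformly from $[S]$ and set all costs after stage $\ell^*$ to zero.

We may assume that the player never takes more than $N$ measurements. Call $j$ *exposed* once she has measured at a point with $v_j>\mu$. One measurement exposes at most $1/\mu^2$ coordinates. Flipping $\theta_j$ does not change the history before $j$ is exposed. Hence, given the history, each unexposed coordinate is short with probability $1/2$.

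Consider five events.

1. *She does not succeed.* This has probability at most $1/10$.
2. *In some round she earns more than $1.5\mu^2$ while the current index is unexposed.* By (6), the first such action is infeasible with conditional probability at least $1/2$. So this event has probability at most $1/5$.
3. *She takes more than $Hb/7$ measurements in stage $\ell^*$.* Her play through stage $\ell$ is the same whether $\ell^*=\ell$ or $\ell^*=S$. The expected number is therefore at most $N/S$, and Markov's inequality bounds the probability by $1/10$.
4. *Some index of stage $\ell^*$ is exposed before its phase begins.* This has probability at most $HbN/(\mu^2d')\le1/20$.
5. *Fewer than half the phases of stage $\ell^*$ have a long index.* By symmetry, this has probability at most $1/2$.

These bounds sum to less than one, so we can fix an outcome in which none of the events occurs. Let $Z\ge Hb\tau$ be the length of stage $\ell^*$. The earlier stages last at most $Z/17$ rounds in total. In a phase of stage $\ell^*$ with no measurement, the player earns at most $1.5\mu^2$ per round. Her total reward is thus at most
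$$Z\mu^2\Big(1.5+\frac77+\frac{8.5}{17}\Big)=3Z\mu^2 .$$

In each group of stage $\ell^*$, let the comparator take $h=-Ms^2$, $v_j=8\mu$ on the group's long indices, and $v_j=0$ elsewhere. Keep it constant before and after this stage. Then $\|v\|\le s$ and $g\le-Ms^2+\frac M2(M^2s^4+s^2)\le0$. Its path length is at most $2s(H-1)\le P$. Its reward is at least
$$8\mu^2\cdot\frac Z2-64Mb\mu^2\cdot\frac{18Z}{17}\ge3.5Z\mu^2 .$$
Therefore $R\ge Z\mu^2/2\ge H\tau s^2/128$. The claim follows from $\tau\ge T/(2\cdot18^SHb)$. ∎

### B. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3:* Note that $\kappa/272\le b\le\kappa/136$. For (a), apply Lemma 4 with $H=s=1$ and $S=\lceil70N/b\rceil$. This gives $R\ge T/(256\cdot18^Sb)-1$, an inequality that is trivial when $T<18^Sb$.

For (b), we may assume $P>0$. Take $S=1$, $H=\lceil70N/b\rceil$ and $s=\min\{1,P/(2H)\}$. Then $Hb\le71N\le T/18$, and Lemma 4 gives
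$$R\ge\frac T{4608\,b}\min\Big\{1,\frac{Pb}{142N}\Big\}^2. \qquad∎$$

*Proof of Corollary 1:* The condition on $T$ implies $N_*=\mathcal O(\sqrt{T(1+p)})$, and hence $N_*=\mathcal O(T)$. Let $U=T/(\kappa^2(1+p))\ge C_2\kappa$, so that $N_*=\kappa(\log T+pU^{1/4})$. The upper bound is Theorem 2 with $B=\lceil\log_4(\beta T)+pU^{1/4}\rceil$.

For the lower bound, the target regret is $R=\mathcal O(T/(\kappa\sqrt U))$. If $C_2$ is large enough, Theorem 3(a) gives $N\ge\kappa$ and $N=\Omega(\kappa\log U)$. If $N>T/1278$ we are done. Otherwise, since $R<cT/\kappa$, Theorem 3(b) gives $N=\Omega(\kappa pU^{1/4})$. Finally $T\le U^3(1+p)$, so $\log T\le3\log U+pU^{1/4}$. ∎

## VI. Extension to noisy feedback

The multiplier weights also indicate how noisy readings should be averaged. Suppose that in every round the player observes $g(x_t)+\xi_t$ and $\nabla g(x_t)+\zeta_t$. The noise has mean zero given the past, $x_t$ and $f_t$. It satisfies $|\xi_t|+D\|\zeta_t\|\le\nu$ for a known $\nu>0$. Let $\hat m_t$ be the quadratic $m_{x_t}$ computed from these readings.

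### A. Algorithm

By decreasing $M$ and $\sigma$ if necessary, assume $\kappa\ge2$ and $\beta\ge1$. For $\delta\in(0,1)$, set
$$\iota=\log\frac{4T}\delta,\qquad\gamma=\frac\sigma{4\beta},\qquad\bar\lambda=\frac{DG}\gamma,\qquad n=\Big\lceil\frac{640\iota\nu^2}{\gamma^2}\Big\rceil,$$
and for $k\ge0$ set $w_k=n\bar\lambda q^{-k}$ and $\epsilon_k=\nu\sqrt{10\iota\bar\lambda/w_k}\le\gamma/8$.

A *probe* at $a$ plays $a$ for $n$ rounds and returns the average of the resulting $\hat m_t$, plus $\gamma/8$. The first model comes from a probe at $\mathbf 0$.

Epoch $k\ge1$ runs learning rounds, with $P=0$, until their weights total $w_k$. Here $\omega_t$ is the smallest of $\lambda_t$, $\bar\lambda$ and the remaining quota. At the end of the epoch, form the following over its rounds:
$$\pi_t=\omega_t/w_k,\qquad a=\sum_t\pi_tx_t,\qquad V=\tfrac L2\sum_t\pi_t\|x_t-a\|^2 .$$
If $V\le\gamma/2$, the next model is $\sum_t\pi_t\hat m_t+\epsilon_k$. Otherwise it comes from a probe at $a$. If one of these quadratics has minimum above $-\gamma$ on $\mathcal X$, the player plays $\mathbf 0$ thereafter.

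### B. Regret analysis

**Theorem 4:** Let Assumptions 1–5 hold and set $\bar k=1+\kappa\log T$. With probability at least $1-\delta$, the player is safe and
$$R_T(0)\le DG\Big(\sqrt T+\frac{4\nu}\gamma\sqrt{10\iota\bar kT}+(n+1)\bar k+4\beta^2n\Big).$$

This bound is $\tilde{\mathcal O}(\sqrt T)$ and does not involve the dimension. The proof is in the Appendix.

## VII. Conclusion

For a smooth and strongly convex constraint, safe OCO needs $\Theta(\kappa\log T)$ measurements for optimal static regret. Optimal dynamic regret with $P\ge D$ needs a further $\Theta(\sqrt\kappa\,T^{1/4}(P/D)^{3/4})$. Both counts are attained by scheduling measurements according to accumulated Lagrange multipliers, and the same weights handle noisy feedback.

Several questions remain. Our lower bounds require $\kappa\ge136$ and high dimension, and they do not settle the dependence on $\beta$. Our dynamic result assumes a known bound on $P$. We have also kept the constraint fixed, and do not determine the measurement count for the time-varying constraints of [2].

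## Appendix

### A. Proof of Theorem 4

We use the Bernstein form of [23, Theorem 3.4]. Suppose a Euclidean martingale starts at zero, its increments have norm at most $\chi$, and their conditional second moments sum to at most $\Sigma$. Then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2\Sigma+2\chi r/3))$.

*Proof:* **Concentration.** Each epoch or probe averages quadratics with weights $\pi_t\le1/n'$ that sum to at most one. Here $n'=w_k/\bar\lambda$ for epoch $k$ and $n'=n$ for a probe. Each weight is determined before the noise of its round. At $u\in\mathcal X$, the error of the average is
$$\sum_t\pi_t\big(\xi_t+\zeta_t^\top(u-x_t)\big)=\Big(\sum_t\pi_tZ_t\Big)^\top(1,u/D),\qquad Z_t:=(\xi_t-\zeta_t^\top x_t,\ D\zeta_t).$$
We have $\|Z_t\|\le\sqrt2\nu$ and $\|(1,u/D)\|\le\sqrt2$. Let $\epsilon=\nu\sqrt{10\iota/n'}$. If $\epsilon\ge\nu$, the absolute error never exceeds $\epsilon$. Otherwise apply the martingale bound with $\chi=\sqrt2\nu/n'$, $\Sigma=2\nu^2/n'$ and $r=\epsilon/\sqrt2$. It shows that the absolute error is at most $\epsilon$ on all of $\mathcal X$, except with probability $2e^{-\iota}$. There are at most $T$ epochs and $T$ probes, so all these bounds hold with probability at least $1-\delta$. We work on this event.

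**Safety.** Let $m$ be the quadratic built after epoch $k$, and let $\Gamma_k(u)=\frac L2\sum_{t\text{ in epoch }k}\omega_t\|u-x_t\|^2$. Note that $\Gamma_k(u)/w_k=\frac L2\|u-a\|^2+V$. We claim that for all $u\in\mathcal X$,
$$g(u)\le m(u)\le g(u)+\tfrac{qL}2\|u-a\|^2+\gamma, \tag{7}$$
$$m(u)\le g(u)+q\,\Gamma_k(u)/w_k+2\epsilon_k. \tag{8}$$
If $V\le\gamma/2$, averaging (1) gives $m\ge g$ and (8). Then (7) follows from $qV+2\epsilon_k\le\gamma$. If $V>\gamma/2$, the probe gives (7) with $\gamma/4$ in place of $\gamma$. Then (8) follows from $\gamma/4\le qV$. The first probe likewise satisfies (7) with $a=\mathbf 0$ and $\gamma/4$.

By induction, all actions and all averages $a$ are feasible. At $x'=a+(x^\circ-a)/\beta$, inequality (7) gives
$$m(x')\le-\frac\sigma\beta+\frac{LD^2}{2\beta^2}+\gamma=-\gamma .$$
So the player never falls back to $\mathbf 0$. Moreover, (2) at $u=x'$ gives $\lambda_t\le\bar\lambda$. Only the last round of an epoch can therefore have $\omega_t<\lambda_t$.

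**Regret.** The quotas of the completed epochs sum to at most $\bar\lambda T$. Since $w_k\ge\bar\lambda e^{k/\kappa}$, at most $\bar k-1$ epochs are completed. Hence $F\le(n+1)\bar k$.

Fix $u\in\mathcal Y$. The first epoch contributes at most
$$w_1\big(qLD^2/2+\gamma/4\big)-\Gamma_1(u)\le w_0LD^2-\Gamma_1(u)$$
to $A(u)$. By (8), $qw_{k+1}=w_k$ and $q\ge1/2$, epoch $k+1$ contributes at most $\Gamma_k(u)-\Gamma_{k+1}(u)+4w_k\epsilon_k$, even if it is unfinished. Telescoping and applying the Cauchy–Schwarz inequality gives
$$A(u)\le w_0LD^2+4\nu\sqrt{10\iota\bar\lambda}\sum_{k\text{ completed}}\sqrt{w_k}\le4\beta^2nDG+4\nu\bar\lambda\sqrt{10\iota\bar kT}.$$
Lemma 1 completes the proof. ∎
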